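# Exact Conditions for Unique Completability of a Union of Subspaces with at Most One Surplus Sample per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which missing entries can be recovered uniquely when the columns of a generic matrix lie in specified members of a union of subspaces, and each column has at most one more sample than the dimension of its subspace. The subspaces may be nested or, more generally, spanned by arbitrary overlapping subsets of a generic dictionary. The condition is necessary and sufficient, depends only on the sampling pattern and the subsets, and can be tested in randomized polynomial time. If no sample is redundant, all uniquely determined entries can be computed by solving polynomially many linear systems. For nested subspaces, we further show that an indecomposable minimal pattern of this kind is uniquely completable if and only if an explicit matroid on its columns is regular.

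## Introduction

A matrix that fits a set of samples is useful only if no other matrix in the model fits them too. Uniqueness is therefore a basic question in low-rank matrix completion (Candès and Recht 2009) and in its extension to columns drawn from several subspaces (Eriksson, Balzano, and Nowak 2012). When these subspaces overlap, samples from one carry information about the others, so they cannot be studied one at a time. We consider this situation, with the subspace of each column given.

Work on uniqueness for a fixed sampling pattern falls into two groups. The first uses ideas from rigidity theory to obtain sufficient conditions (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015). Király, Theran, and Tomioka study the set of uniquely determined entries, and note that they have no exact test for it comparable to the Jacobian test for finiteness. The second group uses the fact that $r+1$ samples of a column impose one equation on an $r$-dimensional subspace of $\mathbb R^m$. Pimentel-Alarcón, Boston, and Nowak (2016) give a sufficient condition with $m-r$ more such columns than finiteness requires. Further families of uniquely completable patterns, and general foundations, appear in (Tsakiris 2023; 2024; Nicklasson and Tsakiris 2025). Our starting point is (Ashraphijuo and Wang 2018), which treats nested subspaces of dimensions $r_1<\dots<r_k$. It states a sufficient condition for uniqueness that uses $\sum_i(m-r_i)$ samples beyond the parameter count.

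In this paper, we give a necessary and sufficient condition for patterns with at most one surplus sample per column. Theorem 1 decides each entry separately, does not assume finite completability, and covers every union spanned by subsets of a generic dictionary. It shows that uniqueness in this class has only two causes: redundant equations, and equations that become linear in suitable coordinates. Theorem 2 finds these coordinates and recovers the determined entries when there is no redundancy. Theorem 3 gives a purely combinatorial criterion for indecomposable nested patterns. Corollary 2 shows that one sample above the parameter count suffices with high probability for a family of random nested patterns whose ranks lie between a multiple of $\log m$ and $m/2$.

Several of our ideas have precedents. Redundancy is central to global rigidity (Hendrickson 1992; Connelly, Jordán, and Whiteley 2013), for which Gortler, Healy, and Thurston (2010) give an exact randomized test. Lemma 4 is an analogue of the classification of sparse polynomial systems with one solution (Esterov and Gusev 2015). The dimension count in Lemma 2 is of the kind used in (Osserman and Trager 2017), and the irreducibility in Lemma 3 is due to Pokidkin (2025).

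## Problem Statement

Let $V\in\mathbb R^{m\times R}$ be an unknown dictionary with columns $v_1,\dots,v_R$. For each $j\in\{1,\dots,n\}$ we are given a nonempty set $F_j\subseteq\{1,\dots,R\}$ of size $r(j)<m$. The data matrix is $U=VT$, where column $j$ of $T$ is supported on $F_j$. Thus column $j$ of $U$ lies in $S_j(V)=\operatorname{span}\{v_s:s\in F_j\}$. The pair $(V,T)$ is drawn from a distribution with the same null sets as Lebesgue measure.

In the *nested model*, each column has a level $i\in\{1,\dots,k\}$, and a column of level $i$ has $F_j=\{1,\dots,r_i\}$. Here $0=r_0<r_1<\dots<r_k=R$, and there are at least $r_i-r_{i-1}$ columns of level $i$. The columns of level at most $i$ then form a matrix of rank $r_i$, as in (Ashraphijuo and Wang 2018).

Let $\Omega$ be the sampling pattern, $\omega_j$ the set of sampled rows of column $j$, and $x_j$ the vector of its samples. A *completion* is a real matrix of the same form as $U$ that agrees with $U$ on $\Omega$. An entry is *uniquely completable* if, with probability one, it has the same value in all completions. The pattern is uniquely completable if every entry is. The following assumption is in force throughout.

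**Assumption 1:** $|\omega_j|\le r(j)+1$ for every $j$.

Let $E$ be the set of columns with exactly $r(j)+1$ samples. We treat two problems.

**Problem (i):** Characterize the uniquely completable entries.

**Problem (ii):** Compute these entries when no sample is redundant.

Varieties are taken over $\mathbb C$, and the dot product is bilinear. "General" means outside a proper Zariski closed set. We use two standard facts.

- **Note 1:** A dominant map of irreducible varieties has surjective differential at a general point. Any dense open subset of the source is dense in a general fiber, and so contains that fiber if the fiber is finite. If a general fiber is a single point, the map is birational.
- **Note 2 (Rado 1942):** Let $W_j$, $j\in J$, be subspaces of a vector space, and put $W_I=\sum_{j\in I}W_j$. General vectors $w_j\in W_j$ span a space of dimension $\min_{I\subseteq J}(\dim W_I+|J\setminus I|)$.

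## Deterministic Conditions for Recovering the Normals

The samples of a column in $E$ lie on a hyperplane that depends on $V$. In this section we find out which of these hyperplanes are determined by the data. We first divide the columns into blocks. We then characterize the blocks whose equations have one solution, and finally assemble the blocks.

### Geometry

Call $V$ *nondegenerate* if, for every $j$, any $r(j)$ rows of $V(:,F_j)$ are independent. For such $V$ and $j\in E$, the *normal* $a_j(V)$ is the vector supported on $\omega_j$ whose entries are the signed maximal minors of $V(\omega_j,F_j)$. It spans the vectors supported on $\omega_j$ that are orthogonal to $S_j(V)$. The samples $x_j$ extend to a vector of $S_j(V)$ exactly when
$$a_j(V)\cdot x_j=0 .$$
Columns outside $E$ impose no condition on a nondegenerate $V$.

**Definition 1.** For $K\subseteq E$, let $\varphi_K(V)=([a_j(V)])_{j\in K}\in\prod_{j\in K}\mathbb P(\mathbb C^{\omega_j})$. Let $B_K$ be the closure of the image of $\varphi_K$, and put $f(K)=\dim B_K$. Define
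$$Z_s(K)=\{z\in\mathbb C^m: a_j(V)\cdot z=0\text{ for all }j\in K\text{ with }s\in F_j\},$$
and let $Y_K(V)=\prod_s Z_s(K)$, a linear space of dictionaries.

**Lemma 1.** *For nondegenerate $V$ and $V'$, we have $\varphi_K(V')=\varphi_K(V)$ if and only if $V'\in Y_K(V)$. Consequently, for general $V$,*
$$f(K)=\sum_{s=1}^R\operatorname{rank}\{a_j(V):j\in K,\ s\in F_j\}.\tag{1}$$

*Proof.* The normals $a_j(V)$ and $a_j(V')$ are proportional exactly when $a_j(V)\cdot v'_s=0$ for all $s\in F_j$. This is the first claim. It shows that $f(K)$ is the codimension of $Y_K(V)$, which is (1). ∎

By (1), the function $\delta(K)=f(K)-|K|$ is submodular. Its minimizers are therefore closed under union and intersection.

**Definition 2.** A subset of $E$ is *critical* if it minimizes $\delta$. The smallest and largest critical sets are $K_{\min}$ and $K_{\max}$. A pair $(K,J)$ of disjoint sets with $J\ne\emptyset$ is a *block* if $K$ and $K\cup J$ are critical and no set strictly between them is critical.

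**Definition 3.** Let $(K,J)$ be a block. Take a general $V$ and a general $V'\in Y_K(V)$. The block is *linear* if the linear system
$$a_j(V)\cdot y_s=\lambda_j\,a_j(V')\cdot v_s\qquad(j\in J,\ s\in F_j)\tag{2}$$
in the unknowns $y_s\in Z_s(K)$ and $\lambda\in\mathbb C^J$ has a solution with $\lambda\neq0$.

**Definition 4.** Start with $K=K_{\min}$. As long as there is a linear block $(K,J)$, replace $K$ by $K\cup J$. The final set is denoted by $K^*$.

Lemma 6 will show that $K^*$ does not depend on the choices made.

### Polynomials and Their Common Solutions

In this subsection, $X$ is any irreducible subvariety of $\prod_{j\in J}\mathbb P(\mathbb C^{\omega_j})$. We write $p_j$ both for a coordinate of $p\in X$ and for a vector representing it. Put $\delta_X(I)=\dim\operatorname{pr}_I(X)-|I|$ for $I\subseteq J$, and
$$\mathcal T(X)=\{(p,x):p\in X,\ p_j\cdot x_j=0\text{ for all }j\in J\}.$$
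This is a vector bundle over $X$, so it is irreducible. The fibers of $\pi(p,x)=x$ are the solution sets that we want to study.

Let $X^\circ$ be the dense open set of smooth points at which every $\operatorname{pr}_I$ has differential of rank $\dim\operatorname{pr}_I(X)$. At $p\in X^\circ$, a vector $x_j\in p_j^\perp$ defines a covector $w_j:\dot p\mapsto\dot p_j\cdot x_j$ on $T_pX$. These covectors fill a subspace $W_j$, and $\dim W_I=\dim\operatorname{pr}_I(X)$. The kernel of $d\pi$ at $(p,x)$ is the common kernel of the $w_j$.

The *agreement set* of two points $p,p'$ is $\{j:[p_j]=[p'_j]\}$.

**Lemma 2.** *Suppose that $J$ minimizes $\delta_X$. Then $\pi$ is generically finite onto its image, and the agreement set of any two points in a general fiber minimizes $\delta_X$.*

*Proof.* By Note 2, general $w_j$ span a space of dimension $\delta_X(J)+|J|=\dim X$. Hence $\pi$ is generically finite, and a general fiber lies over $X^\circ$.

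Pairs in $X^\circ\times X^\circ$ with agreement set $I$ form a set of dimension at most $2\dim X-\dim\operatorname{pr}_I(X)$. If $x$ is compatible with both points, then each $x_j$ with $j\notin I$ satisfies two independent equations instead of one. The triples $(p,p',x)$ therefore form a set of dimension at most
$$\dim\mathcal T(X)+\delta_X(J)-\delta_X(I).$$
This set can dominate the image of $\pi$ only if $\delta_X(I)\le\delta_X(J)$. ∎

**Lemma 3.** *Let $W_1,\dots,W_\ell$ span the dual of an $\ell$-dimensional space $L$, and suppose that $\dim W_I>|I|$ for every nonempty proper $I$. Then $\Delta=\det(w_1,\dots,w_\ell)$ is an irreducible polynomial on $\prod_jW_j$. If $\xi_1,\dots,\xi_\ell$ is the basis dual to $w_1,\dots,w_\ell$, then the map $w\mapsto[\xi_1]\in\mathbb P(L)$ is dominant.*

*Proof.* By Note 2, $\Delta\neq0$. When $w_j$ moves in the direction $w'\in W_j$, the derivative of $\log\Delta$ is $w'(\xi_j)$, and the derivative of $\xi_i$ is $-w'(\xi_i)\xi_j$.

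Fix $i$, and let $I$ be the set of $j$ such that $W_j$ annihilates $\xi_i$ identically in $w$. Note that $i\notin I$. Take $j\in I$, $w''\in W_j$ and $h\notin I$. Differentiating $w''(\xi_i)=0$ along a general $w'\in W_h$ gives $w'(\xi_i)w''(\xi_h)=0$, so $w''(\xi_h)=0$. Thus $W_I\subseteq\operatorname{span}\{w_j:j\in I\}$, which forces $I=\emptyset$.

So for general $w$, no $W_j$ annihilates any $\xi_i$. The derivatives of $\xi_1$ then span $L$, which proves dominance. For $i\neq j$, the mixed derivative of $\log\Delta$ along general $w''\in W_i$ and $w'\in W_j$ is $-w'(\xi_i)w''(\xi_j)\neq0$. A factorization of the multilinear form $\Delta$ would split the indices into two groups and make the mixed derivatives between the groups vanish. ∎

The next lemma is the key step. It says that a square system with no smaller square subsystem can have a single solution only if it is linear in suitable coordinates.

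**Lemma 4.** *Suppose that $\dim X=|J|=\ell$ and that $\delta_X(I)>0$ for every nonempty proper $I$. Then $\pi$ is dominant and has a finite degree $d(X)$. The following are equivalent.*

*(a) $d(X)=1$.*

*(b) For general $p,p'\in X$ there is $\lambda\ne0$ such that $(\lambda_jp'_j\bmod p_j)_j\in T_pX$.*

*(c) There is a linear subspace $\mathcal P\subseteq\bigoplus_j\mathbb C^{\omega_j}$ of dimension $\ell+1$ such that $q\mapsto([q_j])_j$ maps $\mathbb P(\mathcal P)$ birationally onto $X$.*

*In that case, rescale the summands so that $\mathcal P$ contains the chosen representative $(p_j)_j$. Then $\lambda$ in (b) is unique up to a scalar, and $(\lambda_jp'_j)_j\in\mathcal P$.*

*Proof.* Lemma 2 and $\dim\mathcal T(X)=\sum_j|\omega_j|$ give the first claim. Write $J=\{1,\dots,\ell\}$.

*(c) implies (b).* Lift $p$ and $p'$ to $\mathcal P$, and take the tangent vector $\xi$ at $p$ of the line joining the lifts. It has the form required in (b), with $(\lambda_jp'_j)_j$ the lift of $p'$.

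We also obtain uniqueness. The direction of $\xi$ is general, so Lemma 3 provides independent covectors $w_j\in W_j$, $j\ge2$, that annihilate $\xi$. Any other tangent vector as in (b) has each component proportional to that of $\xi$. It is therefore annihilated by $w_2,\dots,w_\ell$ and is a multiple of $\xi$.

*(b) implies (a).* The condition in (b) is a rank condition, so it holds for all $p\in X^\circ$ and $p'\in X$. Suppose that $d(X)\ge2$, and take distinct solutions $p,p'$ for a general $x$. By Lemma 2 their agreement set is empty, so the tangent vector in (b) is nonzero. It lies in the kernel of $d\pi$, because $p'_j\cdot x_j=0$ for all $j$. But $d\pi$ is injective at every point of a general fiber.

*(a) implies (c).* Now $\pi$ is birational. Write the solution as $([\Phi_j(x)])_j$, where each $\Phi_j$ is a vector of polynomials with no common factor. Rescaling an $x_i$ does not change the solution, so $\Phi_j$ is homogeneous in each $x_i$.

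We first show that $\Phi_j$ has degree one in $x_j$. Fix general $x_i$ for $i\ne j$. These $\ell-1$ equations cut out a closed subset of $X$ of dimension at most one. Its image in $\mathbb P(\mathbb C^{\omega_j})$ meets a general hyperplane in exactly one point, so it consists of a line and finitely many points. If $b,b'$ span the line, then $\Phi_j$ is proportional to $(b\cdot x_j)b'-(b'\cdot x_j)b$. The entries of $\Phi_j$ remain coprime after a general specialization of the other variables, so the degree is one.

Next fix a general $p\in X$, and restrict $x$ to $\prod_jp_j^\perp$. On this space the determinant $\Delta(x)$ of the covectors $w_j$ is multilinear, and it is irreducible by Lemma 3. Where $\Delta(x)\ne0$, the map $\pi$ is a local analytic isomorphism at $(p,x)$. Hence $[\Phi_j]$ extends holomorphically near $x$, with value $[p_j]$ at $x$.

This implies $\Phi_j(x)\neq0$. Indeed, $\Phi_j$ is locally a scalar function times a nonvanishing vector, and a zero of that scalar would give a hypersurface of common zeros of the entries of $\Phi_j$. So on $\prod_jp_j^\perp$, the vector $\Phi_j$ is $p_j$ times a polynomial that vanishes only where $\Delta$ does. That polynomial is $c_j\Delta^{e_j}$ with $c_j\neq0$, and the degree in $x_j$ shows that $e_j=1$.

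It follows that $\Phi=(\Phi_1,\dots,\Phi_\ell)$ is multilinear, and that $[\Phi(x)]=[(c_jp_j)_j]$ depends only on $p$. Thus the closure $\tilde X\subseteq\mathbb P(\bigoplus_j\mathbb C^{\omega_j})$ of the image of $[\Phi]$ projects birationally onto $X$. Let $\tilde p\in\tilde X$ be the point above $p$.

Finally, take $x\in\prod_jp_j^\perp$ with $\Delta(x)\ne0$, and $x'_1$ with $p_1\cdot x'_1\ne0$. By multilinearity,
$$t\mapsto[\Phi(x_1+tx'_1,x_2,\dots,x_\ell)]$$
is a line in $\tilde X$ through $\tilde p$. Its velocity in $T_pX$ is nonzero and is annihilated by $w_2,\dots,w_\ell$, so its direction is $[\xi_1]$. These directions are dense by Lemma 3. Hence $\tilde X$ contains its projective tangent space at $\tilde p$. Both are irreducible of dimension $\ell$, so they are equal. ∎

### Block Decomposition

We now apply these lemmas to the sampling pattern. For $K\subseteq E$, let
$$\mathcal T_K=\{(b,x)\in B_K\times\mathbb C^\Omega:b_j\cdot x_j=0\text{ for all }j\in K\}.$$
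It is irreducible of dimension $|\Omega|+\delta(K)$. The space of pairs $(V,T)$ maps dominantly to $\mathcal T_E$. For $K\subseteq K'$, forgetting normals gives a map $\mathcal T_{K'}\to\mathcal T_K$.

**Lemma 5.** *(a) The map $\mathcal T_{K_{\min}}\to\mathbb C^\Omega$ is birational onto the closure of its image.*

*(b) For a block $(K,J)$, let $X$ be the closure of $\varphi_J(Y_K(V))$ for general $V$. Then $\mathcal T_{K\cup J}\to\mathcal T_K$ is dominant of degree $d(X)$. This degree is one if and only if the block is linear.*

*(c) The map $\mathcal T_E\to\mathcal T_{K_{\max}}$ is dominant. On its fiber, near a general point of $\mathcal T_E$, every $b_j$ with $j\notin K_{\max}$ is nonconstant.*

*Proof.* (a) Apply Lemma 2 to $B_{K_{\min}}$. No proper subset of $K_{\min}$ is critical, so two points of a general fiber agree everywhere.

(b) By Lemma 1 and Note 1, $X$ is a general fiber of $B_{K\cup J}\to B_K$. It is irreducible because $Y_K(V)$ is a linear space. Moreover, $\delta_X(I)=\delta(K\cup I)-\delta(K)$, so Lemma 4 applies. On $\mathcal T_K$ the samples of the columns in $J$ are unconstrained, and hence the degree is $d(X)$.

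A tangent vector $\dot a_j\bmod a_j$ is determined by the numbers $\dot a_j\cdot v_s$, $s\in F_j$. Differentiating $a_j\cdot v_s=0$ in a direction $(y_s)\in Y_K(V)$ gives
$$\dot a_j\cdot v_s=-a_j\cdot y_s .\tag{3}$$
By Note 1, all tangent vectors of $X$ arise in this way. So (2) expresses condition (b) of Lemma 4.

(c) Work at a general point of $B_E$, modulo $W_{K_{\max}}$. Every nonempty $I\subseteq E\setminus K_{\max}$ has $\dim W_I\ge|I|+1$ in this quotient. By Note 2, the covectors $w_j$, $j\notin K_{\max}$, are independent there. The kernel of the differential thus has dimension $\delta(E)-\delta(K_{\max})$, which proves dominance. By Note 2 again, these covectors remain independent when a second general covector from any one of these $W_j$ is added. So the differential of $b_j$ does not vanish on the fiber. ∎

**Lemma 6.** *(a) There is a dense open set of pairs $(V,T)$ on which the samples determine $\varphi_{K^*}(V)$.*

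*(b) For general $(V,T)$ there is a complex pair $(V',T')$ with the same samples such that $V'$ is nondegenerate and the agreement set of $\varphi_E(V)$ and $\varphi_E(V')$ is exactly $K^*$.*

*Proof.* By Lemma 5, the pairs $(V,T)$ dominate $\mathcal T_K$ for every critical $K$, and $\mathcal T_{K^*}\to\mathbb C^\Omega$ is birational onto the closure of its image. This proves (a).

For (b), choose a maximal chain of critical sets $K^*=K_0\subset\dots\subset K_u=K_{\max}$. Let $\tau_t\in\mathcal T_{K_t}$ be the image of $(V,T)$. We construct points $\tau'_t\in\mathcal T_{K_t}$ above $\tau'_0=\tau_0$ whose agreement set with $\tau_t$ is $K^*$. All these points lie in general fibers of generically finite maps, so they are general themselves.

Given $\tau'_{t-1}$, put $J=K_t\setminus K_{t-1}$, and lift $\tau'_{t-1}$ to $\mathcal T_{K_t}$. By Lemma 2, the agreement set $I$ of the lift with $\tau_t$ is critical. We have $I\cap K_{t-1}=K^*$, and $I\cup K_{t-1}$ is critical. Hence $I$ is $K^*$ or $K^*\cup J$.

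If $K^*\cup J$ is not critical, any lift will do. If it is critical, then $(K^*,J)$ is a block, and this block is not linear by Definition 4. Its variety $X$ contains the variety of the block $(K_{t-1},J)$. Both are irreducible of dimension $|J|$, so they coincide. There are thus at least two lifts, and at most one of them agrees with $\tau_t$ on $J$. We choose another.

By Lemma 5(c), $\tau'_u$ lifts to a general point of $\mathcal T_E$. After a small move along the fiber, this point has $b'_j\neq[a_j(V)]$ for all $j\in E\setminus K_{\max}$. Being general, it comes from a pair $(V',T')$ with $V'$ nondegenerate. ∎

## Deterministic Conditions for Unique Completability

We now pass from normals to entries, and from complex solutions to real ones. For general $V$, define
$$Z^{(j)}=\sum_{s\in F_j}Z_s(K^*).$$
The samples determine this space, and it contains column $j$ of $U$. The main theorem says that this fact accounts for every uniquely completable entry.

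**Theorem 1.** *Suppose that Assumption 1 holds. An unsampled entry $(h,j)$ is uniquely completable if and only if, for general $V$,*
$$\text{every vector of }Z^{(j)}\text{ that vanishes on }\omega_j\text{ also vanishes in row }h.\tag{4}$$
*If (4) fails, then on a nonempty open set of real $(V,T)$ there are two real completions that differ at $(h,j)$. The entries satisfying (4) can be listed in randomized polynomial time.*

*Proof. Sufficiency.* Take two pairs with the same samples in the open set of Lemma 6(a). Their $j$-th columns differ by a vector of $Z^{(j)}$ that vanishes on $\omega_j$, so they agree in row $h$. The entry is a polynomial in $(V,T)$. By Note 1, it is constant on the whole of a general fiber of the sampling map, including its degenerate points.

*Necessity.* If $|\omega_j|<r(j)$, then (4) fails, and the entry can be changed by changing only column $j$ of $T$. So assume that $|\omega_j|\ge r(j)$.

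Let $\mathcal Q$ be the set of quadruples $(V,T,V',T')$ such that:

- $V$ and $V'$ are nondegenerate, and $Y_{K^*}(V)$ has codimension $f(K^*)$;
- the agreement set of $\varphi_E(V)$ and $\varphi_E(V')$ is $K^*$;
- the two pairs have the same samples.

By Lemma 1, the admissible $(V,V')$ form an open subset of a vector bundle over an open set of dictionaries. Over this subset, the last condition is a linear system of constant rank in $(T,T')$. Hence $\mathcal Q$ is smooth and irreducible, and its real points are Zariski dense. By Lemma 6(b), it projects dominantly to the pairs $(V,T)$.

Suppose that the $(h,j)$ entries of $VT$ and $V'T'$ are not identically equal on $\mathcal Q$. Choose a real point at which they differ and the projection is a submersion. A neighborhood of this point maps onto an open set of real $(V,T)$ with two different values of the entry. It remains to show that identical equality implies (4).

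Fix a general $V$, and put $Y=Y_{K^*}(V)$. For nondegenerate $V'\in Y$, let $\psi_{V'}$ be the linear functional on $S_j(V')|_{\omega_j}$ that returns coordinate $h$. Identical equality means that, for general $V',V''\in Y$, the functionals $\psi_{V'}$ and $\psi_{V''}$ agree on their common domain. We claim that one functional $\psi$ on $\mathbb C^{\omega_j}$ extends $\psi_{V'}$ for all general $V'\in Y$.

If $j\notin E\setminus K^*$, all the domains are equal and the claim is clear. Let $j\in E\setminus K^*$, and let $X$ be the closure of $\varphi_{\{j\}}(Y)$. Since $K^*$ is critical, $\dim X\ge1$. Suppose that $X$ is a curve. The normal is linear in each $v_s$ with $s\in F_j$, so varying one suitable $v_s$ shows that $X$ is a line. Then $(K^*,\{j\})$ is a linear block, contrary to Definition 4. Thus $\dim X\ge2$.

Let $\psi$ be the common extension of $\psi_{V'}$ and $\psi_{V''}$ for one general pair. For a general third point $V'''\in Y$, the three normals are linearly independent. So $\psi$ and $\psi_{V'''}$ agree on two distinct hyperplanes of the domain of $\psi_{V'''}$, and therefore on all of it. This proves the claim.

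It follows that $z_h=\psi(z|_{\omega_j})$ for general $z\in Z_s(K^*)$, $s\in F_j$. By linearity this holds on $Z^{(j)}$, which gives (4).

*Algorithm.* Choose a random integer dictionary $V$, and evaluate $f$ by (1). Submodular minimization (Grötschel, Lovász, and Schrijver 1981) finds $K_{\min}$ in polynomial time. For a critical $K$ and each $j\in E\setminus K$, it also finds the smallest critical set containing $K\cup\{j\}$, if there is one. The minimal sets among these give all blocks $(K,J)$. Test each block by (2) with a random $V'\in Y_K(V)$. At most $|E|^2$ tests produce $K^*$, and then (4) is a rank computation.

There are at most exponentially many possible rank computations. Each returns the general value unless a nonzero polynomial of polynomially bounded degree vanishes at the random point. Random integers with polynomially many bits therefore make the error probability exponentially small (Schwartz 1980). ∎

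We say that *no sample is redundant* if the sampled entries are algebraically independent. By Lemma 5, the image of the sampling map has dimension $|\Omega|+\delta(K_{\min})$, so this is equivalent to $K_{\min}=\emptyset$. It holds for every uniquely completable pattern in which the number of samples equals the dimension of the model.

**Theorem 2.** *Suppose that Assumption 1 holds and that no sample is redundant. With probability one, all uniquely completable entries can be computed from the samples by solving polynomially many linear systems of polynomial size, using exact real arithmetic and random real choices.*

*Proof.* Follow the linear blocks of Definition 4, starting from $K=\emptyset$. Suppose that the true normals of $K$ are known up to scale, so that $Y=Y_K(V)$ is known. Let $(K,J)$ be the next block, and put $\ell=|J|$.

Draw random dictionaries $V^0,V^1,\dots,V^{\ell+1}\in Y$. For each $t\ge1$, solve (2) for the pair $(V^0,V^t)$, and form $q^t=(\lambda_ja_j(V^t))_{j\in J}$. By the last statement of Lemma 4, these vectors represent independent general points of one space $\mathbb P(\mathcal P)$. Hence they form a basis of $\mathcal P$.

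Now solve the $\ell$ linear equations $q_j\cdot x_j=0$, $j\in J$, for $q\in\mathcal P$. The true normals give a solution. They form a general point of $X$, near which $\mathbb P(\mathcal P)$ and $X$ are isomorphic, and $d\pi$ is injective there. So the equations are independent, and their solution gives the true normals of $J$.

When $K^*$ is reached, choose any vector of $Z^{(j)}$ that agrees with $x_j$. By Theorem 1, it has the correct value at every uniquely completable entry of column $j$. ∎

**Remark 1.** Additional samples cannot destroy uniqueness. For an arbitrary pattern, Theorem 1 applied to any subpattern satisfying Assumption 1 therefore gives a sufficient condition. We do not claim necessity for such patterns.

## Combinatorial Conditions for Nested Subspaces

In this section we consider the nested model, where $f$ can be read off from the pattern. Write $I_{\ge i}$ for the columns of $I$ of level at least $i$, and $\omega(I)=\bigcup_{j\in I}\omega_j$. The manifold of nested subspaces has dimension
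$$N=\sum_{i=1}^k(r_i-r_{i-1})(m-r_i).$$
Let $M$ be the matroid on $E$ of the normals of a general dictionary, and let $\rho$ be its rank function. Then (1) becomes
$$f(I)=\sum_{i=1}^k(r_i-r_{i-1})\,\rho(I_{\ge i})\le N.\tag{5}$$

For $k=1$, the next lemma is contained in (Sturmfels and Zelevinsky 1993; Pimentel-Alarcón, Nowak, and Boston 2015). The general case can also be derived from Theorem 1.7 of (Lovett 2018). We give a direct proof.

**Lemma 7.** *Over any algebraically closed field, $I$ is independent in $M$ if and only if every nonempty $I'\subseteq I$ satisfies*
$$|\omega(I')|\ge|I'|+\min_{j\in I'}r(j).\tag{6}$$

*Proof.* The normals of $I'$ are supported on $\omega(I')$ and are orthogonal to the first $\min_{j\in I'}r(j)$ columns of $V$. This proves necessity.

Conversely, let $H$ be a general matrix with rows indexed by $I$ and row $j$ supported on $\omega_j$. Its rows are independent by Hall's theorem. Let $Z'_i$ be the annihilator of the rows in $I_{\ge i}$, and take $j\in I_{\ge i}$. By König's theorem, the combinations of these rows that vanish outside $\omega_j$ form a space of dimension
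$$\max_{I'\subseteq I_{\ge i}}\big(|I'|-|\omega(I')\setminus\omega_j|\big).$$
By (6) for $I'\cup\{j\}$, this is at most $|\omega_j|-r_i$. Hence $\dim Z'_i|_{\omega_j}\ge r_i$.

Choose $v_s$ general in $Z'_i$ for $r_{i-1}<s\le r_i$. Then $V(\omega_j,F_j)$ has full column rank for every $j\in I$, and its vector of signed minors is a nonzero multiple of row $j$ of $H$. So the normals are independent for this $V$, and therefore for general $V$. ∎

Condition (6) can be tested by bipartite matching. Thus the critical sets of a nested pattern can be found in deterministic polynomial time.

**Corollary 1.** *In the nested model, suppose that each column has $r(j)$ or $r(j)+1$ samples. The pattern is uniquely completable if and only if $f(K^*)=N$.*

*Proof.* By (5), $f(K^*)=N$ means that $Z_s(K^*)=\operatorname{span}(v_1,\dots,v_{r_i})$ whenever $r_{i-1}<s\le r_i$. In that case $Z^{(j)}=S_j(V)$, and (4) holds for every entry. Conversely, uniqueness gives $VT=V'T'$ on $\mathcal Q$. A general $U$ determines its nested subspaces, so a general $V'\in Y_{K^*}(V)$ spans the same ones as $V$. Hence $f(K^*)=N$. ∎

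**Remark 2.** Since $\mathcal Q$ is symmetric, the second completion in Theorem 1 can be taken general too. It therefore makes no difference whether the ranks are required to equal $r_i$ or to be at most $r_i$.

We have not used the finiteness criterion in Theorem 1 of (Ashraphijuo and Wang 2018), which needs a correction as printed. Take $m=3$, ranks $(1,2)$, one level-1 column with two samples, and two full level-2 columns. This pattern is uniquely completable, but that criterion allows only one independent equation from the two full columns. Formula (5) accounts for the fact that a column also constrains the lower levels.

**Definition 5.** A nested pattern is *indecomposable* if each column has $r(j)$ or $r(j)+1$ samples, $f(E)=|E|=N$, and $f(I)>|I|$ for every nonempty proper $I\subset E$.

Such a pattern has exactly as many samples as the model has parameters. Recall that a matroid is *regular* if it is representable over every field.

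**Theorem 3.** *An indecomposable nested pattern is uniquely completable if and only if the matroid defined by (6) is regular. This can be decided in deterministic polynomial time.*

*Proof.* The only block is $(\emptyset,E)$. By Corollary 1, we must show that it is linear exactly when $M$ is regular.

Suppose that $M$ is regular. Any two representations of a binary matroid over the same field differ by a linear isomorphism and a rescaling of the vectors (Brylawski and Lucas 1976). So there are nonzero $\lambda_j$ such that the vectors $\lambda_ja_j(V')$ satisfy the same linear relations as the $a_j(V)$. For each $s$, the numbers $\lambda_ja_j(V')\cdot v_s$ satisfy these relations too. They are therefore of the form $a_j(V)\cdot y_s$, which solves (2).

Conversely, suppose that the block is linear. We may assume that $N>1$, since a one-element matroid is regular. As $f(E)=N$, we have $\rho(E)=m-r_1$, so $E$ contains a level-1 column $j$. Then $r_1=f(\{j\})\ge2$.

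Let $p\in\mathcal P$ represent the normals of a general $V$, and put $D=\{(p_j\cdot z)_{j\in E}:z\in\mathbb C^m\}$. The tangent space of $X$ at $p$ is the image of $\mathcal P$. By (3),
$$D=\{(q_j\cdot v_s)_{j\in E}:q\in\mathcal P\}\qquad\text{for }s=1,2.$$
Thus $D$ depends only on $v_1$, and also only on $v_2$, so it is constant. In other words, the linear relations among the $p_j$ do not depend on $V$.

Choose a basis $G$ of $M$ such that $G_{\ge i}$ is a basis of $E_{\ge i}$ for every $i$. By (5), $f(G)=\sum_{g\in G}r(g)$, so $\varphi_G$ is dominant. The normals of $G$ are thus, up to scale, the rows of a general matrix $H$ with row supports $\omega_g$.

For $j\notin G$, let $\Gamma_j\cup\{j\}$ be its fundamental circuit, with $\Gamma_j\subseteq G$. Put $O_j=\omega(\Gamma_j)\setminus\omega_j$. No member of $\Gamma_j$ has lower level than $j$, so the combinations of these rows that vanish on $O_j$ are exactly the multiples of $a_j$. Also, (6) fails for the circuit, so $|O_j|\le|\Gamma_j|-1$. Hence $H(\Gamma_j,O_j)$ has full column rank and one more row than columns. By Cramer's rule, $a_j$ is proportional to $\sum_{g\in\Gamma_j}c_{jg}H(g,:)$, where
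$$c_{jg}=\pm\det H(\Gamma_j\setminus\{g\},O_j).$$
Set $c_{jg}=0$ for $g\notin\Gamma_j$. Each nonzero $c_{jg}$ is a polynomial with coefficients $\pm1$. Lemmas 1 and 7 hold in every characteristic, so the same matrix $c$ represents $M$, relative to $G$, in every characteristic.

Consider a cycle in the bipartite graph of nonzero entries of $c$. Divide the product of the entries on its odd edges by the product on its even edges. This ratio is unchanged by rescaling the normals, so it is constant by the conclusion about $D$. It is a quotient of primitive integer polynomials, so it equals $\pm1$ by Gauss's lemma.

Now rescale the rows and columns of $c$ so that the entries on a spanning forest become $1$. All other nonzero entries become $\pm1$. The scaling factors are products of the $c_{jg}$ and their inverses, so this rescaling is valid in every characteristic. The resulting matrix represents $M$ over every field.

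Finally, regularity can be decided in polynomial time from an independence oracle (Truemper 1982), and (6) provides one. ∎

**Example 1.** Let $m=5$ and $(r_1,r_2)=(3,4)$, so that $N=7$. Take three full level-2 columns and four level-1 columns with one missing entry each. Suppose first that the missing entries lie in rows $1,1,2,2$. Then $M$ has rank two and three parallel classes, so it is regular. If they lie in rows $1,1,2,3$, there are four parallel classes, and $M$ is not binary. Both patterns are indecomposable by (5), so only the first is uniquely completable. In that pattern, every minor forced to vanish by the rank constraints contains at least two unknown entries.

**Example 2.** Indecomposability is needed in Theorem 3. Let $m=5$ and $(r_1,r_2)=(1,2)$, so that $N=7$. Take level-1 columns sampled in rows $12,34,45$, and level-2 columns sampled in rows $345,123,124,125$. After scaling rows with the level-1 samples, we may write $v_1=(1,1,t,t,t)$ and $v_2=(0,1,z_3,z_4,z_5)$. The level-2 columns give four independent linear equations in $t,z_3,z_4,z_5$, so the completion is unique. But $M$ is not binary, because the symmetric difference of the circuits
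$$\{34,45,345\},\quad\{123,124,125,345\},\quad\{12,34,123,124\},\quad\{12,45,124,125\}$$
is the independent set $\{124\}$.

We end with a consequence for random sampling.

**Corollary 2.** *In the nested model, let $r_k\le m/2$. Take $(r_i-r_{i-1})(m-r_i)$ columns of each level $i$, and one spare column $j_0$ of level $k$. Sample each column in $r(j)+1$ rows, uniformly and independently. The number of samples exceeds the dimension of the model by one, and the pattern is uniquely completable with probability at least $1-m^5e^{-r_1/8}$.*

*Proof.* The model has dimension $N+\sum_jr(j)$, and $|E|=N+1$. Divide the columns of level $i$, other than $j_0$, into groups $G_s$ of size $m-r_i$, for $r_{i-1}<s\le r_i$. Suppose that every $G_s$, and every set $G_s\setminus\{j\}\cup\{j_0\}$ with $j\in G_s$, is independent in $M$. By (1), every proper subset $I$ of $E$ then has $f(I)\ge|I|$. Hence $f(E)=N$ and $K_{\min}=E$, and Corollary 1 applies.

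There are at most $m^2$ such sets. In each of them, shrinking $\omega_{j_0}$ to a random subset of size $r_i+1$ can only make (6) harder to satisfy. It therefore suffices to show that $m-r$ random sets of size $r+1$ violate (6) with probability at most $m\eta$, where $r=r_i$ and $\eta=m^2e^{-r/8}$. We may assume that $\eta\le1$.

A violation consists of $t\ge2$ columns within $t+r-1$ rows. Choose the columns, and then the $t-2$ rows outside the first of them. The probability of a violation of size $t$ is at most
$$\binom{m-r}{t}\binom{m-r-1}{t-2}\Big(\frac{t+r-1}{m}\Big)^{r(t-1)}.$$
For $t\le m/4$, this is at most $(m^2(3/4)^r)^{t-1}\le\eta$. For $t>m/4$, put $z=m-r-t+1\ge1$. The binomial coefficients are at most $m^{z-1}$ and $m^z$, and $t-1\ge m/8$. So the bound is at most $\eta^z\le\eta$. Summing over $t$ completes the proof. ∎

## Conclusions

For unions of subspaces spanned by subsets of a generic dictionary, with at most one surplus sample per column, we have characterized the uniquely completable entries. They are obtained from a redundant set of columns followed by a sequence of linear blocks. The characterization can be tested in randomized polynomial time, and it yields a recovery algorithm when no sample is redundant. For indecomposable nested patterns it reduces to regularity of a matroid. We have not obtained a deterministic polynomial-time test for linearity of an arbitrary block, nor a necessary and sufficient condition for columns with several surplus samples.
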